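# Nonlinear ICA of Temporally Dependent Sources from a Single Noisy Sensor

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove identifiability of nonlinear independent component analysis (ICA) for stationary, temporally dependent sources without assuming that the mixing is invertible. The data may have any dimension, down to one bit per time step, and may contain temporally independent noise of unknown form and distribution. For sources sampled from scalar diffusions, we show that the law of the data determines the number of sources, their dynamics, and the mixing. This holds for every continuous mixing that lacks a certain metric symmetry, including all injective mixings and almost all smooth scalar-valued ones. The sources may have identical laws unless they are Gaussian. A second theorem, based on a non-resonance condition, covers sources that need be neither Markov nor reversible, and mixings that are merely measurable. A counterexample shows that the source assumptions of the invertible theory are not enough for results of this kind.

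## 1 INTRODUCTION

Nonlinear ICA asks whether independent hidden signals can be identified from an unknown nonlinear function of them. For data without temporal structure the answer is negative (Hyvärinen and Pajunen, 1999). Hyvärinen and Morioka (2017) showed that it becomes positive for stationary sources with suitable temporal dependencies. In their main theorem, $n$ uniformly dependent, non-quasi-Gaussian sources are observed without noise through a diffeomorphism of $\mathbb R^n$.

Much has since been learned about the sources. Wider classes were treated by Hyvärinen et al. (2019), Hälvä et al. (2021), and Schell and Oberhauser (2023). Gaussian sources are identifiable exactly when their covariance functions differ (Hälvä et al., 2024). Hälvä et al. (2021) also allow additive noise of unknown distribution, under tail and non-degeneracy conditions.

All these results, however, need an injective mixing, and hence at least as many sensors as sources. This is a serious restriction: the number of generators behind an electrode recording is not bounded by the number of electrodes. Existing relaxations retain some form of injectivity. Chen et al. (2024) require the latent state to be a function of a finite window of observations. Operator methods in the style of Hu and Schennach (2008) need, in particular, different latent values to give different observation laws. One sensor is known to suffice generically for deterministic dynamics (Takens, 1981) and for finitely many hidden states (Allman et al., 2009), but continuous random sources belong to neither case.

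Here, we remove the assumptions that the mixing is invertible, smooth and noise-free. To our knowledge, these are the first identifiability results for nonlinear ICA of temporally dependent, continuous-valued random sources that allow one sensor and arbitrarily many sources. The gain has a price. We need assumptions on the sources that the invertible theory does not make, and we prove that some such addition is unavoidable. Our results concern identifiability, and we do not propose an algorithm.

## 2 MODEL DEFINITION

This section defines the observation model, two classes of sources, and the conditions that replace invertibility.

### 2.1 Noisy and Non-Invertible Mixing Model

Let $s_1,\dots,s_n$ be mutually independent, real-valued stationary processes indexed by $t\in\mathbb Z$. We observe

$$\mathbf x(t)=\mathbf f(\mathbf s(t),\varepsilon(t))\in\mathbb R^d, \tag{1}$$

where $\mathbf f$ is measurable, $d\ge1$ is arbitrary, and the $\varepsilon(t)$ are i.i.d. and independent of the sources. The mixing and the noise matter only through the **response**

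$$F(z)=\text{the law of }\mathbf f(z,\varepsilon(0)),\qquad z\in\mathbb R^n .$$

Continuity of $F$ refers to weak convergence. Typical cases are $x=f(\mathbf s)$, $x=f(\mathbf s)+\varepsilon$, and a bit with log-odds $f(\mathbf s)$. In each, $F$ has the same level sets as $f$.

Throughout, a tilde marks a second model, which has $m$ sources. Two models are **equivalent** if $m=n$ and there is a map $k$, made of a permutation and element-wise bijections, such that $k(\tilde{\mathbf s})$ has the law of $\mathbf s$ and $\tilde F=F\circ k$. Null sets are ignored.

Equivalent models give the same posterior of the sources given the data, up to $k$. For an invertible noise-free mixing this posterior is a point mass, and we recover the usual notion of source separation.

### 2.2 Source Models with Temporal Dependencies

**Definition 1** *A **diffusion source** is obtained by sampling at integer times the stationary solution of*

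$$ds_i=-U_i'(s_i)\,dt+\sqrt2\,dW_i, \tag{2}$$

*where $U_i\in C^\infty(\mathbb R)$ and $\int e^{-U_i}=1$.*

The constant noise level is only a choice of scale. Consider any stationary diffusion $dy=b(y)dt+\sigma(y)dW$ with smooth coefficients and $\sigma>0$, such that $\int dy/\sigma$ diverges at both ends of the state interval. The map $y\mapsto\sqrt2\int^y dy/\sigma$ brings it to the form (2), and this map can be absorbed in $\mathbf f$. A diffusion source is Gaussian when $U_i''$ is constant, and its autocorrelation is then $e^{-U_i''|t|}$.

The second class is described by its spectrum. Recall that a Riesz basis is the image of an orthonormal basis under a bounded invertible operator.

**Definition 2** *A **modal source** has the form $s(t)=q(\xi(t))$, where $\xi$ is a stationary Markov chain on a standard Borel space, with marginal law $\nu$, such that:*

1. *Its transition operator on complex $L^2(\nu)$ has a Riesz basis of eigenfunctions $e_0=1,e_1,\dots$ with distinct eigenvalues $\lambda_a$. For $a\ge1$ we have $0<|\lambda_a|<1$, and the eigenvalues accumulate only at zero.*
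2. *The $e_a$ and the dual functions $e_a^*$, defined by $\int e_a^*e_b\,d\nu=\delta_{ab}$, are non-zero almost everywhere.*
3. *The directed graph with an edge $b\to a$ whenever $\int e_a^*\,(h\circ q)\,e_b\,d\nu\neq0$ for some bounded $h$ is strongly connected.*

*The set $\Lambda=\{\lambda_a\}$ is called the spectrum of the source.*

The third condition excludes redundant hidden modes. It follows from the second when $s=\xi$.

**Definition 3** *Sets $\Lambda_1,\dots,\Lambda_n$, each containing $1$, are **non-resonant** if any relation*

$$\prod_i\lambda_i=\prod_i\lambda_i'\lambda_i'',\qquad \lambda_i,\lambda_i',\lambda_i''\in\Lambda_i,$$

*forces $\lambda_i=\lambda_i'\lambda_i''$ for every $i$. A set other than $\{1\}$ is **prime** if it is not the element-wise product of two non-resonant sets that both differ from $\{1\}$.*

**Examples of Modal Sources** Diffusion sources with discrete spectrum are modal, by Sturm–Liouville theory. So is a random walk modulo one whose increments have a density with distinct non-zero Fourier coefficients, and such a walk is not reversible. A non-injective $q$ allows non-Markov sources.

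If the eigenvalues other than $1$, pooled over all sources, satisfy no multiplicative relation, then the spectra are prime and non-resonant. In this sense Definition 3 holds generically.

### 2.3 Conditions Replacing Invertibility

For diffusion sources, we ask that the response have no hidden symmetry.

**Definition 4** *A symmetric relation $\sim$ on $\mathbb R^n$ is a **shadowing relation** for $F$ if, whenever $z\sim z'$,*

1. *$F(z)=F(z')$, and*
2. *for every $y$ there is a $y'\sim y$ with $|y'-z'|\le|y-z|$.*

*The map $F$ is **rigid** if no shadowing relation links two different points.*

Any Euclidean isometry that preserves $F$ produces a shadowing relation. Rigidity depends only on the level sets of $F$, and every injective map is rigid. So is almost every smooth scalar function, by the following result (proven in Supplementary Material).

**Proposition 1** *For a smooth $f:\mathbb R^n\to\mathbb R$, put $f_0=f$ and $f_{l+1}=\nabla f\cdot\nabla f_l$.*

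*(a) Suppose that each of $n+1$ affinely independent points is distinguished from all other points of $\mathbb R^n$ by the values of the $f_l$. Then $f$ is rigid.*

*(b) For every smooth $f$, the function $f+p$ is rigid for Lebesgue-almost every polynomial $p$ of degree at most $2n+1$.*

Part (b) is genericity in the sense of Sauer et al. (1991), and its proof uses their kind of dimension count.

For modal sources we use a different condition.

**Definition 5** *Let $F_i(a)$ be the law of the random response $F(s_1,\dots,s_{i-1},a,s_{i+1},\dots,s_n)$. Source $i$ is **visible** if $F_i$ is injective outside a null set.*

It is enough that different values of $s_i(t)$ give different conditional laws of $\mathbf x(t)$. All sources are visible if $F$ is injective. They are also visible in the three typical cases of Section 2.1 if $f$ is strictly increasing in each argument, because $E[\arctan f(\mathbf s)\mid s_i=a]$ then increases strictly with $a$.

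## 3 IDENTIFYING THE MODEL WITHOUT INVERTING IT

We first extract from the data certain statistics that no sensor measures directly. Both theorems are built on them.

### 3.1 Interpolating between Time Lags

Let $\xi=(\xi_1,\dots,\xi_n)$ be the joint Markov state, with independent components. For diffusion sources, $\xi=\mathbf s$. Write $\nu$ for its marginal law and $T$ for its transition operator.

The operator $T$ is injective, and it is either self-adjoint or diagonal in a Riesz basis. Hence $\theta(T)$ is defined for every bounded Borel function $\theta$. For a bounded measurable $g$, let $M_g$ be multiplication by $g(F(\mathbf s))$. A **word** $w$ is a finite product of operators $\theta(T)$ and $M_g$. We write $\tilde w$ for the product with the same $\theta$'s and $g$'s in the second model.

**Lemma 1** *Suppose two models, both with diffusion sources or both with modal sources, give the same law to the process $\mathbf x$. Then, for every word,*

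$$\int w1\,d\nu=\int\tilde w1\,d\tilde\nu . \tag{3}$$

*Proof:* For bounded $h_l$, let $g_l(P)=\int h_l\,dP$. For integer gaps $t_l\ge1$, the Markov property and the independence of the noise give

$$E\prod_{l=0}^r h_l\big(\mathbf x(t_1+\dots+t_l)\big)=\int M_{g_0}T^{t_1}M_{g_1}\cdots T^{t_r}M_{g_r}1\,d\nu .$$

Thus (3) holds for these words. By linearity, each power of $T$ may be replaced by a polynomial without constant term.

The two spectra, together with $0$, form a compact set that is real or countable. On it, such polynomials uniformly approximate every continuous function vanishing at $0$, by the theorems of Weierstrass and Mergelyan. Since $T$ and $\tilde T$ are injective, bounded pointwise convergence of $\theta$ away from $0$ implies strong convergence of $\theta(T)$ and $\theta(\tilde T)$. Treating one factor at a time, we obtain (3) for all bounded Borel $\theta$.

In particular we may take $\theta=1$, so each $g_l$ may be replaced by a product of functions $P\mapsto\int h\,dP$. These functions generate the Borel sets of the space of laws, so the monotone class theorem gives all bounded measurable $g$. ∎

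The choice $\theta=1$ imitates repeated measurements of one and the same state, which removes the noise. The lemma builds on the known fact that a reversible Markov process is determined by its discrete samples (Hansen and Scheinkman, 1995). Here the state is hidden as well.

### 3.2 Identifiability Theory: Diffusion Case

Our main result is the following (proven in Supplementary Material).

**Theorem 1** *Assume that*

1. *The sources $s_1,\dots,s_n$ are mutually independent diffusion sources (Def. 1).*
2. *No two of them are Gaussian with the same autocorrelation.*
3. *The data follow Eq. (1), in any dimension $d\ge1$, and the response is continuous and rigid (Def. 4).*
4. *A second model, with $m$ independent diffusion sources and any continuous response, gives the same law to the process $\mathbf x$.*

*Then $m\ge n$. If $m=n$, the two models are equivalent, through a permutation, sign changes and shifts.*

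*For general $m$, there are disjoint index sets $J_1,\dots,J_n$ and a map $k_i(\tilde z)=c_i+\sum_{j\in J_i}O_{ij}\tilde z_j$ such that $k(\tilde{\mathbf s})$ has the law of $\mathbf s$ and $\tilde F=F\circ k$. Each $J_i$ is a singleton unless $s_i$ is Gaussian.*

*Conversely, under Assumptions 1 and 3, the conclusion for $m=n$ fails for some second model whenever Assumption 2 fails.*

Thus $n$ is the smallest number of sources that explains the data. A larger model can only add sources that the sensor ignores, or write a Gaussian source as a sum. We comment on the assumptions in turn.

Assumption 1 is nonparametric, since the $U_i$ are arbitrary. The sampling interval is fixed, and no high-frequency limit is taken.

Assumption 2 is the familiar condition for Gaussian sources. Non-Gaussian sources may all have the same law, which was a central aim of Hyvärinen and Morioka (2017).

Assumption 3 replaces their noise-free diffeomorphism, which is a special case. By Proposition 1, it also holds for almost every smooth scalar mixture, even when the mixture is observed with arbitrary additive noise or only as the log-odds of a bit.

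Assumption 4 asks neither rigidity nor non-Gaussianity of the second model.

The proof passes from the diffusion to the wave equation with the same generator. Waves travel at unit speed, so they reveal distances in the source space. This use of waves comes from the boundary control method (Belishev and Kurylev, 1992; Helin et al., 2018), where one has spatially resolved measurements on a boundary or an open set. We have no such measurements, and study instead the support of an operator linking the two models. Once distances are known, only a linear problem remains, as Singer and Coifman (2008) observed for invertible mixtures of Itô processes.

### 3.3 Identifiability Theory: Non-Resonant Case

When the sources have unrelated spectra, we need neither the diffusion structure nor continuity of the response. The following is also proven in Supplementary Material.

**Theorem 2** *Assume that two models of the form (1) each satisfy the following:*

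1. *The sources are mutually independent and modal (Def. 2).*
2. *Their spectra are prime and non-resonant (Def. 3).*
3. *Every source is visible (Def. 5).*

*If the two models give the same law to the process $\mathbf x$, then they are equivalent. In particular, they have the same number of sources.*

This covers the plain sum $x=s_1+\dots+s_n+\varepsilon$, which is not rigid. The starting point is that eigenfunctions of independent sources multiply, as in Sprekeler et al. (2014). Under non-resonance, averaging over all sources but one is then a function of $T$. Lemma 1 therefore lets us examine each source alone, although the data never show it alone.

## 4 WORKED EXAMPLES

We illustrate the scope and the limits of the theory by three exact calculations.

### 4.1 Example 1: A Sum of Positive Signals

Let $y_i>0$ be independent stationary solutions of $dy_i=b_i(y_i)dt+\sqrt2\,a_iy_i\,dW_i$, with smooth drifts and distinct $a_i>0$. At integer times we observe one Poisson count with mean $\sum_iy_i$.

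The $s_i=a_i^{-1}\log y_i$ are diffusion sources, and the mean count is $f(z)=\sum_ie^{a_iz_i}$. By induction,

$$f_l(z)=l!\sum_i a_i^{-2}\,\big(a_i^2e^{a_iz_i}\big)^{l+1}.$$

These values determine the measure with weights $a_i^{-2}$ at the points $a_i^2e^{a_iz_i}$. On the open set where those points are distinct, the measure determines $z$. Hence $f$ is rigid by Proposition 1(a). Under Assumption 2 of Theorem 1, the counts determine $n$, every drift, and every $a_i$.

### 4.2 Example 2: One Noise-Free Bit

Take $n\ge2$ Gaussian AR(1) sources with non-zero coefficients $\rho_i$. They are modal, with Hermite eigenfunctions and spectra $\{1,\rho_i,\rho_i^2,\dots\}$. Each spectrum is prime, because a non-resonant factor containing $\rho_i$ contains all its powers. The spectra are non-resonant if the $\log|\rho_i|$ are rationally independent.

Let $x=\operatorname{sign}(\sum_is_i)$. Then $P(x=1\mid s_i=a)$ increases strictly with $a$, so Theorem 2 applies.

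### 4.3 Example 3: Uniform Dependence Is Not Enough

Let the sources be independent Markov chains on $(-1,1)$ with pair density $(1+\gamma ab)/4$, where $0<\gamma<1$. The cross-derivative of the log-density is $\gamma/(1+\gamma ab)^2$, which never vanishes and does not factorize. After a smooth change of scale to $\mathbb R$, these sources satisfy all the source assumptions in Theorem 1 of Hyvärinen and Morioka (2017).

Observe a bit with success probability

$$\phi_\delta(z)=\frac12+\frac1{4n}\sum_iz_i+\delta\prod_i(5z_i^3-3z_i).$$

For small $\delta\geq0$ this is increasing in each argument, so all sources are visible.

The density of any window of the sources has degree at most two in each variable, and $5z^3-3z$ is orthogonal to all such polynomials. The law of $x$ therefore does not depend on $\delta$. Yet the variance of $\phi_\delta(\mathbf s)$ increases strictly with $\delta$, so these models are pairwise inequivalent. The cause is that $T$ has finite rank.

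## 5 DISCUSSION

Temporal dependence can substitute for sensors in nonlinear ICA. For two nonparametric classes of sources, one noisy channel determines the whole generative model, and with it the posterior of the sources.

The theorems weaken the mixing assumption of Hyvärinen and Morioka (2017), but they do not contain their theorem. We restrict the sources, and we compare models within the same class. Example 3 shows that some restriction is necessary, though ours may not be the weakest. In particular, we do not treat linear autoregressions with general non-Gaussian innovations. Mixtures that are both symmetric and resonant, such as a sum of identically distributed sources, also remain open.

Finally, the proofs use arbitrarily long lags, and the approximation in Lemma 1 can amplify sampling error. We claim no rates. Finding an estimator as simple as permutation-contrastive learning for this setting is a natural next problem.

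---

## Supplementary Material

### Proof of Theorem 1

Put $U(z)=\sum_iU_i(z_i)$, so that $d\nu=e^{-U}dz$. The generator $L=\Delta-\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty(\mathbb R^n)\subset L^2(\nu)$ (Chernoff, 1973), and $T=e^L$. All functions in this proof are real.

**An operator linking the models.** The operators $\theta(T)$ and $M_g$ are self-adjoint, so the adjoint of a word is a word. Lemma 1 then gives $\langle w1,w'1\rangle=\langle\tilde w1,\tilde w'1\rangle$ for all words $w,w'$.

As in the Gelfand–Naimark–Segal construction, $w1\mapsto\tilde w1$ extends to a unitary map between the closed spans of these vectors. These spans, and their orthogonal complements, are invariant under all words. Extending the map by zero, we obtain a bounded operator $A:L^2(\nu)\to L^2(\tilde\nu)$ with

$$A1=1,\qquad A^*1=1,\qquad A\,\theta(T)=\theta(\tilde T)A,\qquad AM_g=\tilde M_gA. \tag{4}$$

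**Its support.** Write $1_E$ also for multiplication by the indicator of $E$. Let $Z\subset\mathbb R^n\times\mathbb R^m$ consist of the pairs $(z,\tilde z)$ such that $1_{\tilde B}A1_B\neq0$ for all open balls $B\ni z$ and $\tilde B\ni\tilde z$. This set is closed. For Borel sets $E,\tilde E$ we have

$$(E\times\tilde E)\cap Z=\emptyset\quad\Longrightarrow\quad1_{\tilde E}A1_E=0. \tag{5}$$

To see this for compact sets, cover $E\times\tilde E$ by finitely many products of balls on which $A$ vanishes. Then cut $E$ and $\tilde E$ into finitely many pieces so small that each product of pieces lies in one member of the cover. The general case follows by inner regularity. Since $A\ne0$, Eq. (5) shows that $Z$ is not empty.

Next we claim that

$$(z,\tilde z)\in Z\quad\Longrightarrow\quad F(z)=\tilde F(\tilde z). \tag{6}$$

If the two values differ, continuity gives balls $B\ni z$ and $\tilde B\ni\tilde z$, and an indicator function $g$, such that $g\circ F=1$ on $B$ and $g\circ\tilde F=0$ on $\tilde B$. Then

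$$1_{\tilde B}A1_B=1_{\tilde B}AM_g1_B=1_{\tilde B}\tilde M_gA1_B=0,$$

which proves (6). The main step is the following Lemma, whose proof comes after this one.

**Lemma 2** *Let $(z,\tilde z)\in Z$.*

*(a) For every $y\in\mathbb R^n$ there is a $\tilde y$ with $(y,\tilde y)\in Z$ and $|\tilde y-\tilde z|\le|y-z|$.*

*(b) For every $\tilde y\in\mathbb R^m$ there is a $y$ with $(y,\tilde y)\in Z$ and $|y-z|\le|\tilde y-\tilde z|$.*

**The support is a graph.** Put $z\sim z'$ if $(z,\tilde z)$ and $(z',\tilde z)$ both lie in $Z$ for some $\tilde z$. By (6), related points have the same response. Applying Lemma 2(a) at $(z,\tilde z)$, and then Lemma 2(b) at $(z',\tilde z)$, shows that $\sim$ is a shadowing relation.

By rigidity, each $\tilde z$ has at most one partner in $Z$. By Lemma 2(b), it has at least one. Call this partner $k(\tilde z)$. Then $\tilde F=F\circ k$ by (6), and $k$ is 1-Lipschitz by Lemma 2(b).

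**The map $k$ is affine.** Fix a unit vector $e\in\mathbb R^n$. For each $r\in\mathbb R$, Lemma 2(a) gives a point $y_r\in\mathbb R^m$ with $k(y_r)=k(0)+re$ and $|y_r|\le|r|$. For $r,r'>0$, the Lipschitz bound gives $|y_r-y_{-r'}|\ge r+r'$. The triangle inequality is thus an equality, so $y_r=rv$ for one unit vector $v$ and all $r$.

Let $\beta(\tilde z)=\langle e,k(\tilde z)-k(0)\rangle$. Then $|\beta(\tilde z)-r|\le|\tilde z-rv|$ for every $r$. Letting $r\to+\infty$ gives $\beta(\tilde z)\ge\langle v,\tilde z\rangle$, and letting $r\to-\infty$ gives the reverse inequality. Since $e$ was arbitrary and $|v|=1$,

$$k(\tilde z)=O\tilde z+c,\qquad OO^{\mathsf T}=I_n .$$

In particular, $m\ge n$.

**The remaining linear problem.** By (5), $A1_E=1_{k^{-1}(E)}A$ for every Borel set $E$. Together with $A1=1$, this gives $Au=u\circ k$ for bounded $u$. Eq. (4) now yields

$$\int u\circ k\,d\tilde\nu=\int u\,d\nu,\qquad e^{t\tilde L}(u\circ k)=(e^{tL}u)\circ k\quad(t>0).$$

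Hence $k(\tilde{\mathbf s})$ has the law of $\mathbf s$, and $\tilde L(u\circ k)=(Lu)\circ k$ for $u\in C_c^\infty$. The second-order terms in the last identity agree because $OO^{\mathsf T}=I_n$. The first-order terms give $O\nabla\tilde U=(\nabla U)\circ k$.

We finish with the Hessian argument of linear ICA (Theis, 2004). Differentiating the $i$-th component with respect to $\tilde z_j$ gives

$$O_{ij}\,\big[\tilde U_j''(\tilde z_j)-U_i''(k_i(\tilde z))\big]=0\qquad\text{for all }\tilde z. \tag{7}$$

Suppose row $i$ has non-zero entries in two columns $j,j'$. Then $\tilde U_j''(\tilde z_j)=\tilde U_{j'}''(\tilde z_{j'})$ for all arguments, so both are constant. Since $k_i$ is onto, $U_i''$ equals the same constant, and $s_i$ is Gaussian.

Suppose two rows are both non-zero in column $j$. Being orthogonal, they are both non-zero in a second column. Both sources are then Gaussian, with second derivative equal to the constant $\tilde U_j''$. This contradicts Assumption 2.

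The rows therefore have disjoint non-empty supports $J_i$, which are singletons for non-Gaussian sources. If $m=n$, all are singletons and $O$ is a signed permutation matrix.

**The converse.** Suppose two sources are Gaussian with the same autocorrelation. By (2) they have the same variance. Let $R$ rotate these two coordinates by $45^\circ$ about their mean. This preserves the law of $\mathbf s$, so the response $F\circ R$ gives the same law to $\mathbf x$.

If $F\circ R=F\circ k$ for some $k$ made of a permutation, signs and shifts, then the isometry $\iota=R\circ k^{-1}$ preserves $F$ and is not the identity. The relation $z\sim\iota^{\pm1}(z)$ would contradict rigidity. ∎

### Proof of Lemma 2

Let $C_t=\cos(t\sqrt{-L})$, and write $B(y,\delta)$ for an open ball. We use two known facts about the wave equation $\partial_t^2\omega=L\omega$, whose coefficients are smooth and independent of $t$. They hold in both models.

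*Finite speed* (Chernoff, 1973). If $u\in L^2(\nu)$ vanishes outside $B(y,\delta)$, then $C_tu$ vanishes outside $B(y,\delta+|t|)$.

*Unique continuation* (Tataru, 1995; for the global form see Katchalov et al., 2001, and Helin et al., 2018). A smooth solution that vanishes on $(-\tau,\tau)\times B$, for an open ball $B$, vanishes wherever $|t|+\operatorname{dist}(z,B)<\tau$.

The second fact implies, for $u\in L^2(\nu)$,

$$C_tu=0\text{ on }B(y,\delta)\text{ for all }|t|<\tau\quad\Longrightarrow\quad u=0\text{ on }B(y,\delta+\tau). \tag{8}$$

Indeed, convolve $C_tu$ in time with a smooth mollifier supported in $(-\eta,\eta)$. The result and its time derivatives lie in the domain of every power of $L$, so it is a smooth solution by elliptic regularity. It vanishes on $B(y,\delta)$ for $|t|<\tau-\eta$, and hence on $B(y,\delta+\tau-\eta)$ at time zero. Letting $\eta\to0$ proves (8).

Now let $(z,\tilde z)\in Z$ and $r=|y-z|$, and suppose that (a) fails for $y$. Since $Z$ is closed and closed balls are compact, there is a $\delta>0$ such that

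$$\big(B(y,\delta)\times B(\tilde z,r+2\delta)\big)\cap Z=\emptyset .$$

Take any $v\in L^2(\tilde\nu)$ vanishing outside $B(\tilde z,\delta)$. For $|t|<r+\delta$, finite speed shows that $\tilde C_tv$ vanishes outside $B(\tilde z,r+2\delta)$.

The operator $C_t$ is a bounded Borel function of $T$, so (4) gives $C_tA^*v=A^*\tilde C_tv$. By (5), this function vanishes on $B(y,\delta)$. By (8), $A^*v$ vanishes on $B(y,r+2\delta)$.

As $v$ was arbitrary, $1_{B(\tilde z,\delta)}A1_{B(y,r+2\delta)}=0$. The second ball contains $z$, which contradicts $(z,\tilde z)\in Z$. This proves (a). Part (b) follows by exchanging the models and replacing $A$ by $A^*$. ∎

### Proof of Proposition 1

**Part (a).** Fix a shadowing relation for $f$. Call a function invariant if it takes equal values at related points.

If $u$ is smooth and invariant, Definition 4 shows that $z\mapsto\max_{|y-z|\le r}u(y)$ is invariant for each $r\ge0$. Its right derivative at $r=0$ is $|\nabla u(z)|$, which is therefore invariant. By polarization, $\nabla u\cdot\nabla v$ is invariant whenever $u$ and $v$ are smooth and invariant. So all the $f_l$ are invariant.

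Let $z^*$ be one of the $n+1$ given points. It is then related to no other point. If $z\sim z'$, Definition 4 with $y=z^*$ gives $|z^*-z'|\le|z^*-z|$, and symmetry gives equality. Distances to $n+1$ affinely independent points determine a point, so $z=z'$.

**Part (b).** Let $G_p=(f_0,\dots,f_n)$, computed from $f+p$ in place of $f$. By (a), it suffices to show, for each fixed $z^*$ and almost every $p$, that $G_p(z)\neq G_p(z^*)$ for all $z\neq z^*$.

The value $G_p(z)$ depends only on the derivatives of $f+p$ at $z$ up to order $n$. We have $f_1=|\nabla f|^2$ and, for $l\ge2$,

$$f_l=2D^lf[\nabla f,\dots,\nabla f]+\text{terms in derivatives of order below }l .$$

By this triangular form, the map from the derivatives to $(f_0,\dots,f_n)$ has rank $n+1$ wherever the gradient is non-zero.

For $z\neq z^*$, let $\ell$ be an affine function with $\ell(z)=0$ and $\ell(z^*)=1$. Add to $p$ the product of $\ell^{n+1}$ and a polynomial of degree at most $n$. This changes the derivatives up to order $n$ arbitrarily at $z^*$, and leaves them unchanged at $z$.

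Hence $(p,z)\mapsto G_p(z^*)-G_p(z)$ is a submersion on the open set where $z\neq z^*$ and $\nabla(f+p)(z^*)\neq0$. Its zero set has codimension $n+1$, while $z$ has only $n$ coordinates. The projection of this zero set to the space of polynomials is therefore null. The polynomials with $\nabla(f+p)(z^*)=0$ also form a null set. ∎

### Proof of Theorem 2

For a multi-index $\mathbf a$, let $e_{\mathbf a}$, $e^*_{\mathbf a}$ and $\lambda_{\mathbf a}$ be the products over the sources of the eigenfunctions, dual functions and eigenvalues. The $e_{\mathbf a}$ form a Riesz basis. By non-resonance, the $\lambda_{\mathbf a}$ are distinct. Let $\Lambda=\Lambda_1\cdots\Lambda_n$ be the set of all of them. Stationarity gives $\int e_{\mathbf a}\,d\nu=0$ for $\mathbf a\ne\mathbf 0$, so $e^*_{\mathbf 0}=1$.

Define

$$N_g(\mathbf a,\mathbf b)=\int e^*_{\mathbf a}\,M_ge_{\mathbf b}\,d\nu ,$$

and draw an edge $\mathbf b\to\mathbf a$ with label $g$ and weight $N_g(\mathbf a,\mathbf b)$ whenever this weight is non-zero. *Axis $i$* consists of the multi-indices that vanish outside coordinate $i$.

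**Step 1: The graph is strongly connected.** On axis $i$, the weights are the matrix entries of multiplication by

$$\phi_{g,i}(s_i)=E[g(F(\mathbf s))\mid s_i]=\int g\,dF_i(s_i).$$

By visibility, these functions generate the $\sigma$-field of $s_i$, up to null sets.

Suppose that no edge within the axis leaves a non-empty subset $S$ of it. The closed span of the eigenfunctions indexed by $S$ is then invariant under multiplication by every $\phi_{g,i}$. By the monotone class theorem, it is invariant under multiplication by every bounded function of $s_i$. Condition 3 of Definition 2 forces $S$ to be the whole axis. So each axis is strongly connected.

We now show by induction on $l$ that the multi-indices supported in the first $l$ coordinates form a strongly connected graph. Write them as $(\mathbf a,b)$, where $b$ is coordinate $l$, and call those with a given $b$ *layer $b$*. Layer $0$ is strongly connected by the induction hypothesis.

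For an edge $b'\to b$ of axis $l$ with label $g$, put

$$\psi(\xi_1,\dots,\xi_{l-1})=\int g(F(\mathbf s))\,e^*_{b}(\xi_l)\,e_{b'}(\xi_l)\,d\nu_l\cdots d\nu_n .$$

This function is bounded. Its mean is the weight of that edge, so it is not zero. Moreover,

$$N_g\big((\mathbf a,b),(\mathbf a',b')\big)=\int e^*_{\mathbf a}\,\psi\,e_{\mathbf a'}\,d\nu_1\cdots d\nu_{l-1}. \tag{9}$$

By condition 2 of Definition 2, neither $e^*_{\mathbf a}\psi$ nor $\psi e_{\mathbf a'}$ is the zero function. Both bases are complete, so the matrix in (9) has no zero row and no zero column. Thus every node of layer $b$ receives an edge from layer $b'$, and every node of layer $b'$ sends an edge to layer $b$. Following paths along axis $l$, we see that every node can be reached from layer $0$ and can reach it. This completes the induction.

**Step 2: The spectra agree.** Let $\Pi_\lambda=1_{\{\lambda\}}(T)$. The product of the weights along a closed walk from $\mathbf 0$ has the form

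$$\int M_{g_r}\Pi_{\lambda^{(r-1)}}M_{g_{r-1}}\cdots\Pi_{\lambda^{(1)}}M_{g_1}1\,d\nu . \tag{10}$$

By Lemma 1, this number is the same in both models. By Step 1, every $\lambda\in\Lambda$ occurs in a walk for which it is non-zero, so $\tilde\Pi_\lambda\neq0$. Hence $\Lambda\subset\tilde\Lambda$, and by symmetry $\Lambda=\tilde\Lambda$.

Suppose that $\alpha$, $\beta$ and $\alpha\beta$ all lie in $\Lambda$. By non-resonance, the component of $\alpha\beta$ in each $\Lambda_i$ is the product of the components of $\alpha$ and $\beta$. Such a product equals $1$ only if both factors do, because all other eigenvalues have modulus below one. Therefore

$$\alpha\beta\in\Lambda_i\iff\alpha\in\Lambda_i\text{ and }\beta\in\Lambda_i .$$

Apply this repeatedly to a product $\tilde\lambda_1\cdots\tilde\lambda_m$ with $\tilde\lambda_j\in\tilde\Lambda_j$, all of whose partial products lie in $\Lambda$. We obtain

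$$\Lambda_i=\prod_{j}(\Lambda_i\cap\tilde\Lambda_j).$$

The factors are non-resonant, being subsets of the $\tilde\Lambda_j$, and they remain so when grouped into two. Since $\Lambda_i$ is prime, it lies in a single $\tilde\Lambda_j$. By symmetry, that $\tilde\Lambda_j$ lies in a single $\Lambda_{i'}$. Different spectra share only the element $1$, so $i'=i$. Thus $m=n$ and, after reordering, $\tilde\Lambda_i=\Lambda_i$.

**Step 3: The sources agree.** The conditional expectation $P_i=E[\,\cdot\mid\xi_i]$ fixes the $e_{\mathbf a}$ on axis $i$ and annihilates the others. So $P_i=1_{\Lambda_i}(T)$, with the same function in both models. For integers $t_l\ge0$,

$$\int M_{g_0}T^{t_1}P_iM_{g_1}\cdots T^{t_r}P_iM_{g_r}1\,d\nu=E\prod_{l=0}^r\phi_{g_l,i}\big(s_i(t_1+\dots+t_l)\big).$$

By Lemma 1, all mixed moments of the bounded variables $\phi_{g,i}(s_i(t))$ agree in the two models. The processes $F_i(s_i(t))$ and $\tilde F_i(\tilde s_i(t))$ therefore have the same law.

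By visibility, $k_i=F_i^{-1}\circ\tilde F_i$ is a measurable bijection up to null sets, and $k_i(\tilde s_i)$ has the law of $s_i$. Rewrite the second model in these variables. The law of its data depends only on its response and on the law of its sources, so we may represent both models by the same chains $\xi_i$. They now share $\nu$, $T$ and the eigenfunctions, and $\tilde F_i=F_i$. It remains to prove $\tilde F=F$.

**Step 4: The responses agree.** We first show that the weights agree up to a diagonal similarity, as in the realization theory of hidden Markov chains (Blackwell and Koopmans, 1957).

For each $\mathbf a$, choose a labelled path from $\mathbf 0$ to $\mathbf a$ and another one back, with non-zero weights $u_{\mathbf a}$ and $v_{\mathbf a}$. For $\mathbf a=\mathbf 0$, use empty paths of weight one. Let $\tilde u_{\mathbf a}$ and $\tilde v_{\mathbf a}$ be the corresponding products in the second model. Since the numbers (10) agree,

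$$\tilde v_{\mathbf a}\tilde u_{\mathbf a}=v_{\mathbf a}u_{\mathbf a}\neq0,\qquad \tilde v_{\mathbf a}\tilde N_g(\mathbf a,\mathbf b)\tilde u_{\mathbf b}=v_{\mathbf a}N_g(\mathbf a,\mathbf b)u_{\mathbf b}$$

for all $g,\mathbf a,\mathbf b$. With $c_{\mathbf a}=\tilde u_{\mathbf a}/u_{\mathbf a}$, this gives

$$\tilde N_g(\mathbf a,\mathbf b)=c_{\mathbf a}\,N_g(\mathbf a,\mathbf b)/c_{\mathbf b},\qquad c_{\mathbf 0}=1. \tag{11}$$

We prove $c\equiv1$ by the induction of Step 1. Suppose $c=1$ on layer $b'$, and let $b'\to b$ be an edge of axis $l$. Let $\psi$ and $\tilde\psi$ be the associated functions in the two models. By (9) and (11),

$$\int e^*_{\mathbf a}\,\big(\tilde\psi-c_{(\mathbf a,b)}\psi\big)\,e_{\mathbf a'}\,d\nu_1\cdots d\nu_{l-1}=0\qquad\text{for all }\mathbf a,\mathbf a'.$$

The $e_{\mathbf a'}$ are complete and $e^*_{\mathbf a}$ is non-zero almost everywhere, so $\tilde\psi=c_{(\mathbf a,b)}\psi$. Because $\tilde F_l=F_l$, the functions $\psi$ and $\tilde\psi$ have the same non-zero mean. Hence $c=1$ on layer $b$. Starting from layer $0$ and following axis $l$, we reach every layer, which completes the induction.

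Taking $\mathbf b=\mathbf 0$ in (11) now shows that $g(F(\mathbf s))$ and $g(\tilde F(\mathbf s))$ have the same coefficients in the Riesz basis. They are thus equal almost surely. Letting $g$ range over a countable family that separates laws gives $\tilde F=F$ almost everywhere. ∎
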